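# Predictability Tests under Arbitrary Intercept Instability: Pivotal Limits and Exact Power Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct tests of predictability, and joint tests of predictability and structural break, that are valid when the intercept of a predictive regression is a completely unrestricted nonrandom sequence. The predictors may be endogenous and have any mixture of autoregressive roots in $[0,1]$. Their means, roots and innovation covariances may break finitely many times. We show that: (i) the null limits are the standard $\chi^2$ and Brownian bridge functionals, uniformly over this whole model; (ii) when the intercept is in fact stable, there is no loss of local power for a stationary or mildly integrated predictor; and (iii) when it is unstable, the same procedure attains the exact Gaussian maximin power envelope for one predictor without knowing the size or form of the instability. For a unit root predictor and an intercept path of variance at most $A^2$, the envelope is that of a normal test with standard error $\pi A/(\sigma_v\sqrt T\log T)$. In that case a time-varying slope is detectable according to its $L^1$ norm, not its $L^2$ norm.

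*JEL classification:* C12, C14, C22, C58.

**Keywords:** Predictive regression, parameter instability, local to unity, uniform inference, band spectral regression, power envelope.

## 1 Introduction

Expected returns move for many reasons other than the predictor under study. Shifts in the parameters of return regressions are well documented (Paye and Timmermann, 2006; Lettau and Van Nieuwerburgh, 2008). When the predictor is persistent, a moving mean is easily mistaken for predictability (Ferson, Sarkissian and Simin, 2003). Katsouris (2023) asks how persistence affects predictability testing when parameters are unstable, and proposes a joint IVX test of predictability and structural break.

Two features of that test leave the question open. Its null hypothesis includes constancy of the intercept, so a rejection need not indicate predictability. Its standard limit is also obtained only for predictors less persistent than local to unity. One would like to know whether predictability can be tested with no model for the instability, what this protection costs when it is not needed, and how much power is possible when it is.

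We answer these three questions.

(i) We construct a test process that converges under the null to standard Brownian motion, uniformly over all intercept paths in $\mathbb R^T$ and all roots in $[0,1]$. No bound, smoothness condition or limit on the number of intercept breaks is imposed.

(ii) If the intercept is constant or has finitely many breaks, the test has the local power of least squares for a stationary or mildly integrated predictor. At a unit root it comes within any prescribed diverging factor of the rate $1/T$.

(iii) We find the exact maximin power envelope over paths of bounded variance and over paths with bounded squared increments, and show that the procedure attains both. Validity over all paths therefore costs nothing relative to a test designed for one of these classes. Under bounded variance, a root $1-c/T^{\gamma_x}$ with $c,\gamma_x>0$ gives the standard error
$$\frac{\pi A}{\sigma_v\min(\gamma_x,1)\sqrt T\,\log T}.$$
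The usual polynomial gain from persistence shrinks to a logarithm.

**Related Literature.** Firstly, the main persistence-robust tests take the intercept to be constant (Jansson and Moreira, 2006; Phillips and Magdalinos, 2009; Kostakis, Magdalinos and Stamatogiannis, 2015). Stability is also part of the null in the break tests of Andrews (1993), Georgiev et al. (2018) and Hoga (2024), and in the episodic predictability tests of Demetrescu et al. (2022). Joint tests of significance and stability for stationary data were developed by Rossi (2005). Li and Müller (2009) allow nuisance instability of local size in stationary models.

Secondly, the closest econometric methods trim low frequencies. Christensen and Varneskov (2017) do so to obtain robustness to level shifts and related low-frequency contamination. Andersen and Varneskov (2021, 2022) develop band spectral inference and break tests for predictive regressions. Our intercept may have arbitrary energy at every frequency. In statistics, Gilbert, Ogburn and Datta (2023), Schur and Peters (2024), Datta and Stein (2025) and Huang (2026) study consistency or rates for a slope under a smooth or spectrally restricted confounder. They allow dependence between confounder and regressor, which we do not. We know of no earlier pivotal limit for unrestricted intercept paths with endogenous predictors of unknown persistence, and of no exact power envelope for this problem.

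Thirdly, we borrow several tools. Weighting frequency bands by estimated noise variances is due to Hannan (1963). Augmenting the regression with predictor residuals follows Amihud and Hurvich (2004). The end effect in the Fourier transform of an integrated series is analysed by Corbae, Ouliaris and Phillips (2002). Combining block estimates is in the spirit of Ibragimov and Müller (2010). Drawing validity from the randomness of the regressor is the design-based principle, as in Borusyak and Hull (2023). Gaussian priors for exact minimax constants and blockwise adaptation come from Pinsker (1980) and Efromovich and Pinsker (1984).

**Outline.** Section 2 gives the model and the estimator. Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2 Econometric Model and Main Assumptions

Limits are taken as $T\to\infty$, and $\Rightarrow$ denotes weak convergence. We write $W$ for a standard Brownian motion, $\Phi$ for the standard normal distribution function and $z_\eta=\Phi^{-1}(1-\eta)$.

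### 2.1 Predictive Regression Model

We observe $x_0,\dots,x_T\in\mathbb R^p$ and $y_1,\dots,y_T\in\mathbb R$, where
$$y_t=\alpha_t+\beta_t'x_{t-1}+u_t,\qquad x_t=\mu_t+\xi_t,\qquad \xi_t=R_t\xi_{t-1}+v_t,\qquad \xi_0=0. \tag{2.1}$$
All coefficients are nonrandom. The constants $p$, $M$ and $K$ are fixed, and the tests do not use $M$ or $K$.

**Assumption 1.** The vectors $(u_t,v_t')'$ are independent with mean zero, $\mathbb E\|(u_t,v_t')'\|^8\le M$, and covariance matrices $\Sigma_t\succeq M^{-1}I$.

**Assumption 2.** Each $R_t$ is diagonal with entries in $[0,1]$. The collection $(\beta_t,\mu_t,R_t,\Sigma_t)$ changes at no more than $K$ dates.

There is no assumption on $\alpha=(\alpha_1,\dots,\alpha_T)'$. All parameters and error distributions may depend on $T$. The null hypothesis is
$$\mathbb H_0:\ \beta_t=0\ \text{ for all } t .$$
Where $\Sigma_t$ is constant we write $u_t=\phi'v_t+\varepsilon_t$, with $\varepsilon_t$ uncorrelated with $v_t$. We put $\sigma^2=\operatorname{Var}(\varepsilon_t)$ and $\Sigma_{vv}=\operatorname{Var}(v_t)$.

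**Remark 1.** The means $\mu_t$ cannot be left unrestricted as well. Under a Gaussian alternative with bounded slopes, the innovations are a bounded linear map of the centred data. The covariance matrix of $(y_t,x_t)_{1\le t\le T}$ is therefore at least $cI$ for some $c>0$. This law is a mixture, over mean paths, of null laws with $R_t=0$ and $\Sigma_t=cI$. If both mean paths were free, power could not exceed size.

### 2.2 Robust Inference by Weighted Band Regression

Within a narrow frequency band, the Fourier coefficients of the predictor are nearly uncorrelated and have nearly equal variances. A nonrandom path then affects the variance of a band regression only through its energy in that band, and this energy can be estimated. The obstacle is the end effect of a persistent predictor, with which the path may be aligned. Three linear restrictions in each band make it negligible for every root at once.

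Choose integers $L$ and $n$, depending on $T$, such that
$$L\to\infty,\qquad \log L=o(\log n),\qquad \log n=o(\log T). \tag{2.2}$$
Both may diverge arbitrarily slowly. Split the sample into $L$ consecutive blocks of length $N=\lfloor T/L\rfloor$. Apply the following steps in each block, with its dates relabelled $1,\dots,N$.

**Step 1: bands.** Put $\omega_j=2\pi j/N$, and for $g\in\mathbb R^N$ put $g_j^\sharp=N^{-1/2}\sum_tg_te^{-\mathrm i\omega_jt}$. Let $k^*=\lfloor n\log(N/n^4)\rfloor$ and $\lambda_k=2\arctan e^{k/n}$. For $-k^*\le k<k^*$ define
$$I_k=[\lambda_k,\lambda_{k+1}),\qquad B_k=\{j:\omega_j\in I_k\}.$$
These arcs cover $[\omega_*,\pi-\omega_*)$, where $\omega_*=\lambda_{-k^*}\asymp n^4L/T$. Let $P_k$ be the orthogonal projection on the real sequences $g$ that satisfy
$$g_j^\sharp=0\ \text{ for } j\notin\pm B_k \pmod N,\qquad \sum_{j\in B_k}g_j^\sharp=0,\qquad \sum_t t\,g_t=0. \tag{2.3}$$
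Let $d_k$ be its rank.

**Step 2: autoregressions.** Regress each predictor on a constant and its own lag. Let $\hat v_t$ be the vector of residuals and $\hat\Sigma=N^{-1}\sum_t\hat v_t\hat v_t'$. Let $S=\sum_t(x_{t-1}-\bar x)(x_{t-1}-\bar x)'$, where $\bar x$ is the block mean of $x_{t-1}$. Put $\hat\Gamma_{ij}=\hat\Sigma_{ij}S_{ij}/(S_{ii}S_{jj})$.

**Step 3: weighted regression.** Let $\hat X$ have rows $(x_{t-1}',\hat v_t')$, and put
$$\hat s_k^2=\frac1{d_k}\min_a\|P_k(y-\hat Xa)\|^2,\qquad \hat Q=\sum_k\frac{P_k}{\hat s_k^2},\qquad \begin{pmatrix}\hat\beta\\ \hat\phi\end{pmatrix}=(\hat X'\hat Q\hat X)^{-1}\hat X'\hat Qy,$$
$$\hat V=\big[(\hat X'\hat Q\hat X)^{-1}\big]_{11}+\operatorname{diag}(\hat\phi)\,\hat\Gamma\operatorname{diag}(\hat\phi).$$
Here $[\cdot]_{11}$ is the upper left $p\times p$ submatrix.

For block $l$ set $Z_l=\operatorname{chol}(\hat V_l)^{-1}\hat\beta_l$, where $\operatorname{chol}$ is the lower Cholesky factor. Set $Z_l=0$ if a required inverse does not exist. Let $\bar Z_l$ be $Z_l$ with each coordinate truncated to $[-L^{1/3},L^{1/3}]$. The test process is
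$$\mathbb W_T(r)=L^{-1/2}\sum_{l\le rL}\bar Z_l,\qquad 0\le r\le1 .$$

## 3 Joint Predictability and Structural Break Testing

### 3.1 Null Limit Theory

For fixed $0<r_1<r_2<1$ define
$$\mathcal W_T=\|\mathbb W_T(1)\|^2,\qquad \mathcal W_T^{joint}=\mathcal W_T+\sup_{r\in[r_1,r_2]}\frac{\|\mathbb W_T(r)-r\mathbb W_T(1)\|^2}{r(1-r)} .$$
The second statistic has the form used by Katsouris (2023). It is directed at slopes that are nonzero before or after an unknown date.

**Theorem 1.** Along every sequence of models satisfying Assumptions 1–2 and $\mathbb H_0$, with arbitrary $\alpha\in\mathbb R^T$, the process $\mathbb W_T$ converges weakly to $p$-dimensional standard Brownian motion.

**Corollary 1.** (i) Uniformly over the models of Theorem 1,
$$\mathcal W_T\Rightarrow\chi_p^2,\qquad \mathcal W_T^{joint}\Rightarrow\chi_p^2+\sup_{r\in[r_1,r_2]}\frac{\|\mathcal{BB}_p(r)\|^2}{r(1-r)},$$
where the Brownian bridge $\mathcal{BB}_p$ is independent of the $\chi^2_p$ variable.

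(ii) Suppose $\beta_t\equiv\beta$. Applying $\mathcal W_T$ to $y_t-\beta_0'x_{t-1}$ and inverting in $\beta_0$ gives a confidence set whose coverage tends to the nominal level, uniformly in $\beta\in\mathbb R^p$ and all other parameters.

**Remark 2.** By conditioning, both statements hold for any random intercept that is independent of the innovations. Examples are a random walk, a Markov switching mean and an omitted independent predictor.

Call a block *regular* if neither it nor the preceding block contains a change date from Assumption 2. At most $2K$ blocks are irregular. All our results rest on the following expansion.

**Proposition 1.** Let Assumptions 1–2 hold. For each regular block $l$, with slope $\beta^{(l)}$, there are a nonrandom matrix $V_l\succ0$ and a random vector $\zeta_l$ with the following properties. The vector $\zeta_l$ depends only on the innovations of block $l$, and $\mathbb E\zeta_l=0$, $\operatorname{Var}\zeta_l=I_p$, $\mathbb E\|\zeta_l\|^4\le C$. For large $T$, with probability at least $1-CL^{-2}$,
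$$\big\|\operatorname{chol}(\hat V_l)^{-1}(\hat\beta_l-\beta^{(l)})-\zeta_l\big\|+\big\|V_l^{-1/2}\hat V_lV_l^{-1/2}-I\big\|\le L^Cn^{-1/2}.$$
The constant $C$ depends only on $p$ and $M$.

### 3.2 Local Power under a Stable Model Intercept

For the rest of Section 3 let $p=1$ and let Assumption 1 hold. The parameters $\mu$ and $\Sigma$ are fixed, and the root $\rho=\rho_T\in[0,1]$ is constant over the sample. Write $\sigma_u^2$ and $\sigma_v^2$ for the innovation variances, and put
$$\kappa=1-\rho,\qquad H(\omega)=(e^{\mathrm i\omega}-\rho)^{-1}.$$
Local alternatives have the form
$$\beta_t=\tau\,b(t/T), \tag{3.1}$$
where $\tau=\tau_T>0$ and $b$ is a fixed step function, with steps of positive length and $\|b\|_1=\int_0^1|b|>0$.

**Theorem 2.** Suppose $\alpha$ has at most $K$ breaks, of any sizes and at any dates.

(i) If $\kappa/\omega_*\to\infty$ and $\tau^2=\sigma_u^2(1-\rho^2)/(\sigma_v^2T)$, then under (3.1)
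$$\mathbb W_T(r)\Rightarrow W(r)+\int_0^rb(s)\,ds .$$

(ii) For every sequence $\rho_T$, both tests are consistent against constant slopes with $T\beta^2/(\kappa+\omega_*)\to\infty$.

**Remark 3.** The scale $\tau$ in (i) is the least squares standard error when the intercept is known to be constant. Part (i) covers all roots $1-c/T^{\gamma_x}$ with $c>0$ and $\gamma_x<1$. At a unit root, (ii) gives the rate $n^2\sqrt L/T$. This is faster than every IVX rate $T^{-(1+\delta_z)/2}$ with $\delta_z<1$.

### 3.3 Power Envelopes under an Unstable Model Intercept

Consider the classes
$$\mathcal A_0(A)=\Big\{\alpha:\frac1T\sum_{t=1}^T(\alpha_t-\bar\alpha)^2\le A^2\Big\},\qquad \mathcal A_1(q)=\Big\{\alpha:\frac1T\sum_{t=2}^T(\alpha_t-\alpha_{t-1})^2\le q^2\Big\},$$
where $A>0$ is fixed. We treat three cases. Each specifies a class $\mathcal A_T$ and a scale $\tau$.

**(a) Bounded variance, persistent predictor.** Here $\mathcal A_T=\mathcal A_0(A)$, $\rho_T\to1$, $b$ is any step function, and
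$$\tau=\frac{\pi A}{\sigma_v\sqrt T\,\ell},\qquad \ell=\log\frac1{1-\rho_T+1/T}.$$

**(b) Bounded variance, stationary predictor.** Here $\mathcal A_T=\mathcal A_0(A)$, $\rho\in(0,1)$ is fixed, $b$ is constant, and
$$\tau^2=\frac1T\Big\{\frac1{\sigma_v^2I^*}+\phi^2(1-\rho^2)\Big\},\qquad I^*=\min_{\vartheta,f}\ \frac1\pi\int_0^\pi\frac{|H(\omega)-\vartheta|^2}{\sigma^2+f(\omega)}\,d\omega .$$
The minimum is over $\vartheta\in\mathbb R$ and $f\ge0$ with $\pi^{-1}\int_0^\pi f\le A^2$.

**(c) Bounded increments.** Here $\mathcal A_T=\mathcal A_1(q_T)$, $b$ is constant, and
$$\tau^2=\frac{\pi\sigma^2\omega_0}{2\sigma_v^2T},\qquad \omega_0=\Big(\frac{3\pi q_T^2}{2\sigma^2}\Big)^{1/3}.$$
We require $\omega_0\to0$ and $(\kappa+\omega_*)/\omega_0\to0$.

Let $g_b=\operatorname{sgn}(b)(|b|/\|b\|_1)^{1/2}$, and let $\varphi_T^b$ be the test that rejects when
$$L^{-1/2}\sum_{l=1}^Lg_b(l/L)\,\bar Z_l>z_\eta .$$
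For constant $b>0$ this is simply $\mathbb W_T(1)>z_\eta$. By Theorem 1, $\varphi_T^b$ has asymptotic size $\eta$ over all intercept paths. It does not use $A$, $q_T$, $\rho$ or $\Sigma$.

**Theorem 3.** In each of the cases (a), (b) and (c), the following hold under the alternative (3.1).

(i) The test $\varphi_T^b$ satisfies
$$\liminf_{T\to\infty}\ \inf_{\alpha\in\mathcal A_T}\mathbb E\,\varphi_T^b\ \ge\ \Phi(\|b\|_1-z_\eta).$$

(ii) Let the innovations be Gaussian. Let $\varphi_T$ be any tests with asymptotic level $\eta$ uniformly over $\alpha\in\mathcal A_T$. In cases (a) and (c) this is required only at the true $(\mu,\rho_T,\Sigma)$. In case (b) it is required uniformly over a neighbourhood of $(\rho,\Sigma)$. Then
$$\limsup_{T\to\infty}\ \inf_{\alpha\in\mathcal A_T}\mathbb E\,\varphi_T\ \le\ \Phi(\|b\|_1-z_\eta).$$

In cases (a) and (c), even a researcher who knows the class, the root and the covariance matrix cannot improve on $\varphi_T^b$. In case (a) the envelope depends on neither the variance of $u_t$ nor the endogeneity.

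**Remark 4.** The constant in (a) can be understood through the form $\sum_{s\ne t}v_ty_s/(s-t)$, which compares returns after and before each shock. For a constant slope its mean is asymptotically $\beta\sigma_v^2T\ell$. By Hilbert's inequality, a centred path in $\mathcal A_0(A)$ contributes a standard deviation of at most $\pi\sigma_vA\sqrt T$. The two are equal at $\beta=\tau$.

**Remark 5.** Suppose predictability is confined to a known fraction $r$ of the sample. In Theorem 2(i) the slope must be $r^{-1/2}$ times larger to give the same power. In case (a) it must be $r^{-1}$ times larger, because the instability can concentrate on the same episode.

## 4 Conclusion

Predictability can be tested with standard limits under no restriction on a nonrandom intercept, for every root in $[0,1]$. A single procedure matches least squares under stability, away from the unit root, and attains the exact maximin envelope under the forms of instability in Theorem 3. When only the variance of the intercept is bounded, persistence improves the rate by the factor $\ell$ and by no more.

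The optimality results concern one predictor. The validity result assumes first-order autoregressions, independent innovations and an intercept that does not respond to those innovations. The theory is asymptotic, and the approach to the envelope in case (a) may be slow. We report no simulations or empirical results, and the finite-sample choice of $L$ and $n$ remains to be studied.

## Appendix A: Asymptotic Theory

### A.1 Preliminary Results

Fix a regular block, with roots $\rho_i$. Put $\kappa_i=1-\rho_i$ and $H_i(\omega)=(e^{\mathrm i\omega}-\rho_i)^{-1}$. In A.1 and A.2 the constants $c,C>0$ depend only on $p$ and $M$, and $T$ is large.

We write $Y\lessdot a$ if $\mathbb P(\|Y\|>L^Ca)\le CL^{-2}$ for some $C$. This relation respects finite sums and products. By Markov's inequality it holds whenever $\mathbb E\|Y\|\le L^Ca$. By (2.2), $L^Cn^{-c}\to0$.

We use four elementary facts.

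First, for $0\le t\le N$,
$$\mathbb E\xi_{it}^2\le CL\min(N,\kappa_i^{-1}). \tag{A.1}$$
The variance is always at most $CT$. By regularity it is also at most $C(T\rho_i^{2N}+\kappa_i^{-1})$, and $N\rho_i^{2N}\le\kappa_i^{-1}$.

Second, let $\mathbf e$ stack the innovations $(\varepsilon_t,v_t')'$, and let $Y=g'\mathbf e+\mathbf e'B\mathbf e$ with $g$ and $B$ nonrandom. Then
$$\mathbb E(Y-\mathbb EY)^4\le C(\|g\|^2+\|B\|_F^2)^2. \tag{A.2}$$
To see this, use Burkholder's inequality $\|\sum_tD_t\|_4^2\le C\sum_t\|D_t\|_4^2$ for martingale differences. Apply it once to the linear and same-date terms and twice to the remaining terms.

Third, let $\theta=\log\tan(\omega/2)$. Then $d\omega/d\theta=\sin\omega=1/\cosh\theta$, and each arc has $\theta$-length $1/n$. Hence $|I_k|\asymp n^{-1}e^{-|k|/n}$. Since $0\le 2|B_k|-d_k\le3$,
$$d_k=\{1+O(n^{-3})\}\frac{N|I_k|}{\pi},\qquad d_k\ge cn^3,\qquad \sum_kd_k^{-1}\le Cn^{-2}. \tag{A.3}$$
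If $g>0$ and $|d\log g/d\theta|\le C$, it follows that $\sum_kd_kg(\lambda_k)=\{1+O(1/n)\}(N/\pi)\int g$, where the integral is over the corresponding arcs. We use this without further comment, together with $|H_i(\omega)|\asymp(\kappa_i+\omega)^{-1}$ on $(0,\pi]$.

Fourth, let $\xi_i^-=(\xi_{i0},\dots,\xi_{i,N-1})'$ and $\mathbf v_i=(v_{i1},\dots,v_{iN})'$. The Fourier transform of the autoregression gives, for $j\not\equiv0$,
$$(\xi_i^-)_j^\sharp=H_i(\omega_j)\{(\mathbf v_i)_j^\sharp-D_i\},\qquad D_i=\frac{\xi_{iN}-\xi_{i0}}{\sqrt N}. \tag{A.4}$$
Thus, up to a constant, $\xi_i^-=\mathsf H_i\mathbf v_i-D_i\psi_i$. Here $\mathsf H_i$ is the circulant matrix with eigenvalues $H_i(\omega_j)$, and $(\psi_i)^\sharp_j=H_i(\omega_j)$; both are set to zero at $j=0$. When $\rho_i=1$, $\psi_i$ is a linear trend, as (A.4) shows for $\xi_t=t$.

Let $X$ have rows $(\xi_{t-1}',v_t')$. Let $\tilde X$ be $X$ with each $\xi_i^-$ replaced by $\mathsf H_i\mathbf v_i$. For $a=(a_1',a_2')'\in\mathbb R^{2p}$, let $F_a(\omega)\in\mathbb C^p$ have coordinates $a_{1i}H_i(\omega)+a_{2i}$. Define real symmetric matrices $\Psi_k$ by
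$$a'\Psi_ka=F_a(\lambda_k)^*\Sigma_{vv}F_a(\lambda_k).$$
They are positive definite because $\operatorname{Im}H_i=-|H_i|^2\sin\omega\neq0$. The bands were chosen for the identity
$$|dF_{a,i}/d\theta|=|a_{1i}|\,|H_i|^2\sin\omega=|\operatorname{Im}F_{a,i}| .$$
By Gronwall's inequality,
$$\|F_a(\omega)-F_a(\lambda_k)\|\le Cn^{-1}(a'\Psi_ka)^{1/2},\qquad\omega\in I_k. \tag{A.5}$$
In particular, the circulant matrix $\Omega_a=\operatorname{Var}(\tilde Xa)$ has eigenvalues $\{1+O(1/n)\}a'\Psi_ka$ at the frequencies in $\pm B_k$.

Finally put $w=\alpha+\varepsilon$ and
$$s_k^2=\sigma^2+\frac{\|P_k\alpha\|^2}{d_k},\qquad Q=\sum_k\frac{P_k}{s_k^2},\qquad J=\sum_k\frac{d_k\Psi_k}{s_k^2},\qquad U=[J^{-1}]_{11},$$
$$X_k=P_kX\Psi_k^{-1/2},\qquad \tilde X_k=P_k\tilde X\Psi_k^{-1/2},\qquad w_k=P_kw/s_k .$$
Below we use $s_k\ge c$ and no upper bound on $s_k$. This is why the results are uniform in $\alpha$.

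**Lemma 1 (end effects).** $\sum_k\|X_k-\tilde X_k\|^2\lessdot n^{-2}$.

*Proof.* Let $H^{(1)}(\omega)=(e^{\mathrm i\omega}-1)^{-1}$. By (2.3), $P_k$ annihilates linear trends and every real sequence whose transform is constant on $B_k$. Hence, for all $c_0\in\mathbb C$ and $c_1\in\mathbb R$,
$$\|P_k\psi_i\|^2\le2\sum_{j\in B_k}|H_i(\omega_j)-c_1H^{(1)}(\omega_j)-c_0|^2 .$$
If $\lambda_k<\kappa_i$, take $c_1=0$ and use $|dH_i/d\theta|=|\operatorname{Im}H_i|$. If $\lambda_k\ge\kappa_i$, take $c_1=1$. Since $H^{(1)}/H_i=1+\kappa_iH^{(1)}$, on $I_k$ we then have
$$\Big|\frac{d(H_i-H^{(1)})}{d\theta}\Big|=|\operatorname{Im}H_i|\,\big|1-(1+\kappa_iH^{(1)})^2\big|\le C\frac{\kappa_i}{\lambda_k}|\operatorname{Im}H_i| .$$
Also $|a_{1i}\operatorname{Im}H_i|\le\|F_a\|\le C(a'\Psi_ka)^{1/2}$ on $I_k$. Choosing $c_0$ as the value of $H_i-c_1H^{(1)}$ at $\lambda_k$ gives
$$|a_{1i}|\,\|P_k\psi_i\|\le Cn^{-1}d_k^{1/2}\min(1,\kappa_i/\lambda_k)\,(a'\Psi_ka)^{1/2}.$$
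Now $P_k(X-\tilde X)a=-\sum_ia_{1i}D_iP_k\psi_i$, and $\sum_kd_k\min(1,\kappa_i/\lambda_k)^2\le CN\kappa_i$. The sum in the lemma is therefore at most $Cn^{-2}\sum_iN\kappa_iD_i^2$. By (A.1) its mean is at most $CLn^{-2}$. ∎

Let $Y=J^{-1}\tilde X'Qw$, and let $Y_1$ be its first $p$ coordinates. Let $Y^\circ$ be obtained from $Y_1$ by deleting the same-date products $v_{it}\varepsilon_t$.

**Lemma 2 (the score).** We have $\mathbb E\|J^{1/2}Y\|^4+\mathbb E\|U^{-1/2}Y^\circ\|^4\le C$. Moreover,
$$U^{-1/2}(Y_1-Y^\circ)\lessdot n^{-1},\qquad \operatorname{Var}(U^{-1/2}Y^\circ)=I+O(n^{-1}).$$

*Proof.* Take $a$ with $a'Ja=1$ and put $f_k^2=a'\Psi_ka$, so that $\sum_kd_kf_k^2/s_k^2=1$. Write $\tilde Xa=\mathsf F\mathbf v$, where $\mathsf F$ is a row of $p$ circulant matrices and $\mathbf v$ stacks the $\mathbf v_i$. With $B=\mathsf F'Q$,
$$a'\tilde X'Qw=\sum_{s,t}v_s'B_{st}(\alpha_t+\varepsilon_t),\qquad B_{st}\in\mathbb R^p .$$
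This has mean zero. Circulant matrices preserve the bands, so
$$\|B\alpha\|^2+\|B\|_F^2\le C\sum_kf_k^2(\|P_k\alpha\|^2+d_k)/s_k^4\le C .$$
By (A.2) the fourth moment is bounded, with or without the same-date products.

Now let $a=J^{-1}(e',0')'$, where $e\in\mathbb R^p$ and $e'Ue=1$. Then $a'Ja=1$ and $a'\tilde X'Qw=e'Y_1$. We show that
$$\sum_t\|B_{tt}\|^2\le Cn^{-2}. \tag{A.6}$$
Let $B^0$ be $B$ with each $P_k$ replaced by the projection on all frequencies in $\pm B_k$. The two projections differ by rank at most three. Hence $\|B-B^0\|_F^2\le C\sum_kf_k^2/s_k^4\le Cn^{-3}$. Each of the $p$ components of $B^0$ is circulant, so
$$B^0_{tt}=\frac2N\sum_k\frac1{s_k^2}\sum_{j\in B_k}\operatorname{Re}F_a(\omega_j).$$
The last $p$ coordinates of $Ja$ vanish. They equal $\Sigma_{vv}\sum_kd_ks_k^{-2}\operatorname{Re}F_a(\lambda_k)$. By (A.3), (A.5) and the Cauchy–Schwarz inequality,
$$\|B^0_{tt}\|\le\frac C{nN}\sum_k\frac{d_kf_k}{s_k^2}\le\frac C{n\sqrt N}.$$
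This proves (A.6). The deleted terms therefore have mean zero and variance $O(n^{-2})$.

The terms of $e'Y^\circ$ are mutually uncorrelated. For the pairs $(s,t)$ and $(t,s)$ this uses $\mathbb Ev_t\varepsilon_t=0$. For all others it follows from independence over time. Hence
$$\operatorname{Var}(e'Y^\circ)=\alpha'Q\Omega_aQ\alpha+\sigma^2\operatorname{tr}(Q\Omega_aQ)+O(n^{-2})=\sum_k\frac{f_k^2(\|P_k\alpha\|^2+\sigma^2d_k)}{s_k^4}+O(n^{-1}).$$
The last sum equals one. ∎

**Lemma 3 (estimated weights).** Let $\delta=(X'\hat QX)^{-1}X'\hat Qw$. Then
$$J^{-1/2}X'\hat QXJ^{-1/2}-I\lessdot n^{-1},\qquad J^{1/2}(\delta-Y)\lessdot n^{-1}.$$

*Proof.* By (A.5), $\tilde X_k'\tilde X_k/d_k$ has mean $I+O(1/n)$. The variable $\|w_k\|^2/d_k$ has mean one. By (A.2), their entries have variances at most $C/d_k$. Summing the variances with (A.3) and using Lemma 1 gives
$$\max_k\|X_k'X_k/d_k-I\|\lessdot n^{-1},\qquad \sum_k(\|w_k\|^2/d_k-1)^2\lessdot n^{-2}. \tag{A.7}$$
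Put $m_k=d_k^{-1/2}X_k'w_k$ and $\tilde m_k=d_k^{-1/2}\tilde X_k'w_k$. Then $\tilde m_k$ has mean zero, and $\mathbb E\|\tilde m_k\|^2\le C$ by (A.2). By Lemma 1 and (A.7), $\sum_k\|m_k-\tilde m_k\|^2\lessdot n^{-2}$.

The matrices $P_k\hat X$ and $P_kX$ have the same column space, and $P_ky=P_kX(\beta',\phi')'+P_kw$. Thus
$$\hat s_k^2/s_k^2=\|w_k\|^2/d_k-m_k'(X_k'X_k)^{-1}m_k .$$
By (A.3), $\sum_k\|m_k\|^2/d_k\lessdot n^{-2}$. Together with (A.7) this yields
$$\sum_k(s_k^2/\hat s_k^2-1)^2\lessdot n^{-2}. \tag{A.8}$$
The first claim follows from (A.7) and (A.8).

Let $\Lambda_k=d_k^{1/2}s_k^{-1}J^{-1/2}\Psi_k^{1/2}$, so that $\sum_k\|\Lambda_k\|_F^2=2p$. Then
$$J^{-1/2}(X'\hat Qw-\tilde X'Qw)=\sum_k\frac{s_k^2}{\hat s_k^2}\Lambda_k(m_k-\tilde m_k)+\sum_k\Big(\frac{s_k^2}{\hat s_k^2}-1\Big)\Lambda_k\tilde m_k .$$
Both sums are $\lessdot n^{-1}$ by the Cauchy–Schwarz inequality, since $\sum_k\mathbb E\|\Lambda_k\tilde m_k\|^2\le C$. The second claim now follows from the first and from $J^{1/2}Y\lessdot1$. ∎

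Let $\Delta=\operatorname{diag}(\hat\rho_i-\rho_i)$, where $\hat\rho_i$ is the estimate from Step 2. Put $h_i^2=(\kappa_i+\omega_*)/N$, and note that $h_i\ge cn^2/N$.

**Lemma 4 (estimated roots).** There is a vector $\chi$, whose $i$th coordinate is a linear combination of the products $v_{is}v_{it}$ with $s\ne t$, such that $\mathbb E\chi_i^4\le Ch_i^4$. With $\Gamma=\operatorname{Var}\chi$,
$$\Delta_{ii}-\chi_i\lessdot n^{-1/2}h_i,\qquad \hat\Gamma_{ij}-\Gamma_{ij}\lessdot n^{-1/2}h_ih_j .$$

*Proof.* Write $\Delta_{ii}=\nu_i/S_{ii}$, where $\nu_i=\sum_t(\xi_{i,t-1}-\bar\xi_i)v_{it}$.

*Case $N\kappa_i\le n$.* Set $\chi_i=0$. Since $D_i$ is real, Parseval's identity and (A.4) give
$$S_{ii}\ge c(N/n)^2\sum_{j=1}^n\{\operatorname{Im}(\mathbf v_i)_j^\sharp\}^2 .$$
The sum has mean at least $cn$ and variance at most $Cn$. Hence $S_{ii}^{-1}\lessdot n/N^2\le Cn^{-3}h_i^2$. By (A.1), $\nu_i\lessdot N$. Thus $\Delta_{ii}\lessdot n/N\le Ch_i/n$ and $\nu_i^2/S_{ii}\lessdot n$.

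*Case $N\kappa_i>n$.* Write $\xi_{i,t-1}=(G_i\mathbf v_i)_t+\rho_i^{t-1}\xi_{i0}$. The matrix $G_i$ is strictly lower triangular, with
$$\|G_i\|\le\kappa_i^{-1},\qquad \|G_i\|_F^2=\{1+O(1/n)\}N/(1-\rho_i^2).$$
For $i$ and $j$ both in this case, put $\bar S_{ij}=\mathbb E\,\mathbf v_i'G_i'G_j\mathbf v_j$. Then $\bar S_{ii}^{-1}\le Ch_i^2$ and $\kappa_i^{-2}\le C\bar S_{ii}/n$.

By (A.1), $\sum_t\rho_i^{2t-2}\xi_{i0}^2$ and $N\bar\xi_i^2$ are both $\lessdot\kappa_i^{-2}$. Using (A.2) with $\|G_i'G_j\|_F\le\|G_i\|\,\|G_j\|_F$, we obtain
$$S_{ij}-\bar S_{ij}\lessdot n^{-1/2}(\bar S_{ii}\bar S_{jj})^{1/2},\qquad \nu_i-\mathbf v_i'G_i\mathbf v_i=\xi_{i0}\sum_t\rho_i^{t-1}v_{it}-\bar\xi_i\sum_tv_{it}\lessdot\kappa_i^{-1}.$$
Set $\chi_i=\mathbf v_i'G_i\mathbf v_i/\bar S_{ii}$. The bounds on $\chi_i$ and $\Delta_{ii}-\chi_i$ follow, and $\nu_i^2/S_{ii}\lessdot1$. Also $\Gamma_{ij}=(\Sigma_{vv})_{ij}\bar S_{ij}/(\bar S_{ii}\bar S_{jj})$.

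In both cases $\sum_t(\hat v_{it}-v_{it})^2=N\bar v_i^2+\nu_i^2/S_{ii}\lessdot n$. Hence $\hat\Sigma-\Sigma_{vv}\lessdot n^{-1/2}$. This gives the bound on $\hat\Gamma_{ij}$ when both indices are in the second case. Otherwise $\Gamma_{ij}=0$, and we use $|\hat\Gamma_{ij}|\le|\hat\Sigma_{ij}|(S_{ii}S_{jj})^{-1/2}$. ∎

### A.2 Null Limit Theory

**Proof of Proposition 1.** Replacing $\Sigma_{vv}$ by $I$ changes $J$ by at most constant factors in the Loewner order. The resulting matrix is a direct sum of $2\times2$ matrices, one for each predictor. The diagonal entries of the $i$th are
$$\sum_kd_k|H_i(\lambda_k)|^2/s_k^2\qquad\text{and}\qquad\sum_kd_k/s_k^2 .$$
The first is at most $Ch_i^{-2}$, and its ratio to the second is at most $C(\kappa_i+\omega_*)^{-2}$. Put $\mathsf D=\operatorname{diag}(U_{ii}^{1/2})$. Inverting the $2\times2$ matrices gives
$$c\mathsf D^2\preceq U\preceq C\mathsf D^2,\qquad h_i^2\le CU_{ii},\qquad h_i^2(J^{-1})_{p+i,p+i}\le\frac{CU_{ii}}{N\omega_*}\le Cn^{-4}U_{ii}. \tag{A.9}$$

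Up to a constant, $\hat v_t=v_t-\Delta\xi_{t-1}$. Writing $\delta=(\delta_1',\delta_2')'$, we therefore have exactly
$$\hat\beta-\beta=\delta_1+\Delta(\phi+\delta_2),\qquad \hat\phi=\phi+\delta_2,\qquad \big[(\hat X'\hat Q\hat X)^{-1}\big]_{11}=(I,\Delta)(X'\hat QX)^{-1}(I,\Delta)' .$$
Lemmas 2–4 give $J^{1/2}\delta\lessdot1$ and $\Delta_{ii}\lessdot h_i$. By (A.9),
$$\mathsf D^{-1}(0,\Delta)J^{-1/2}\lessdot n^{-2},\qquad h_i\delta_{2i}U_{ii}^{-1/2}\lessdot n^{-2}.$$

Put $Y^*=Y^\circ+\operatorname{diag}(\phi)\chi$ and $V=\operatorname{Var}Y^*$. The vector $Y^\circ$ consists of terms $v_{is}$ and $v_{is}\varepsilon_t$ with $s\ne t$, so it is uncorrelated with $\chi$. By Lemma 2,
$$\mathsf D^{-1}\{V-U-\operatorname{diag}(\phi)\,\Gamma\operatorname{diag}(\phi)\}\mathsf D^{-1}=O(n^{-1}). \tag{A.10}$$
By (A.9), the eigenvalues of $\mathsf D^{-1}V\mathsf D^{-1}$ lie in $[c,C]$, and $\mathbb E\|\mathsf D^{-1}Y^*\|^4\le C$. Substituting Lemmas 2–4 in the exact identities gives
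$$\mathsf D^{-1}(\hat\beta-\beta-Y^*)\lessdot n^{-1/2},\qquad \mathsf D^{-1}(\hat V-V)\mathsf D^{-1}\lessdot n^{-1/2}.$$
Finally, $\operatorname{chol}(\mathsf D^{-1}V\mathsf D^{-1})=\mathsf D^{-1}\operatorname{chol}(V)$, and likewise for $\hat V$. The inverse Cholesky factor is Lipschitz on matrices with eigenvalues in $[c/2,2C]$. The proposition follows with $\zeta=\operatorname{chol}(V)^{-1}Y^*$. ∎

**Proof of Theorem 1.** With probability $1-O(1/L)$, the bound of Proposition 1 holds in all regular blocks at once. Also $\mathbb P(\max_l\|\zeta_l\|>L^{1/3}/2)\le CL^{-1/3}$. Hence, with probability tending to one, no regular block is truncated.

The remainders contribute at most $L^{C+1/2}n^{-1/2}\to0$ to $\mathbb W_T$. The irregular blocks contribute $O(KL^{-1/6})$. Thus, uniformly in $r$,
$$\mathbb W_T(r)=L^{-1/2}\sum_{l\le rL,\ l\text{ regular}}\zeta_l+o_p(1).$$
The $\zeta_l$ are independent and standardized, with bounded fourth moments. The functional central limit theorem for triangular arrays completes the proof. ∎

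**Proof of Corollary 1.** Part (i) follows from the continuous mapping theorem and the independence of $W(1)$ and $W(r)-rW(1)$. The limit distributions are continuous, and convergence along every sequence of models is equivalent to uniform convergence. For (ii), the series $y_t-\beta'x_{t-1}$ satisfies $\mathbb H_0$. ∎

### A.3 Local Power

Now $p=1$, and constants may also depend on the fixed parameters and on $b$. Let $U_l$ and $s_{lk}$ refer to block $l$. By (A.10) and the formula for a partitioned inverse,
$$V_l=\{1+o(1)\}(U_l+\phi^2\Gamma),\qquad \frac1{\sigma_v^2U_l}=\min_{\vartheta\in\mathbb R}\sum_k\frac{d_k|H(\lambda_k)-\vartheta|^2}{s_{lk}^2}. \tag{A.11}$$
By the proof of Lemma 4, $\Gamma\le C\kappa/N$ always, and $\Gamma\sim(1-\rho^2)/N$ if $N\kappa>n$. By Proposition 1, with probability tending to one and uniformly over regular blocks,
$$Z_l=\zeta_l+\beta^{(l)}\hat V_l^{-1/2}+o(L^{-1}),\qquad \hat V_l/V_l=1+o(1). \tag{A.12}$$

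**Proof of Theorem 2.** Count the blocks that contain an intercept break as irregular. In the other blocks $s_{lk}=\sigma$.

(i) We have $\pi^{-1}\int_0^\pi|H|^2=(1-\rho^2)^{-1}$ and $\int_0^\pi\operatorname{Re}H=0$. Since $\omega_*=o(\kappa)$, (A.3) and (A.5) give
$$\sum_kd_k|H(\lambda_k)|^2\sim\frac N{1-\rho^2},\qquad \sum_kd_k\sim N,\qquad \sum_kd_k\operatorname{Re}H(\lambda_k)=O\Big(\frac{N\omega_*}\kappa+\frac N{n\sqrt\kappa}\Big)=o\Big(\frac N{\sqrt\kappa}\Big).$$
Hence $U_l\sim\sigma^2(1-\rho^2)/(\sigma_v^2N)$. As $\sigma_u^2=\sigma^2+\phi^2\sigma_v^2$, we get $V_l\sim L\tau^2$. The drift in (A.12) is then $L^{-1/2}\{b(l/L)+o(1)\}$, and we conclude as in Theorem 1.

(ii) Integrating $(\operatorname{Im}H)^2$ between $\max(\kappa,\omega_*)$ and twice that value shows that $U_l^{-1}\ge cN/(\kappa+\omega_*)$. Hence $V_l\le C(\kappa+\omega_*)/N$. For any fixed $C'$, the drift in (A.12) eventually exceeds $C'L^{-1/2}$ in absolute value, and it has the sign of $\beta$. Truncation is monotone, so $|\mathbb W_T(1)|\to\infty$ in probability. ∎

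**Proof of Theorem 3(i).** We first show that, uniformly over $\mathcal A_T$,
$$L^{-2}\sum_{l=1}^L(U_l+\phi^2\Gamma)\le\{1+o(1)\}\tau^2. \tag{A.13}$$
For any function $G\ge0$, (A.11) and the Cauchy–Schwarz inequality give
$$\sigma_v^2U_l\le\frac{\sum_kd_kG(\lambda_k)^2s_{lk}^2}{\{\sum_kd_kG(\lambda_k)|\operatorname{Im}H(\lambda_k)|\}^2}. \tag{A.14}$$

*Case (a).* Take $G(\omega)=1\{\omega\le1/\ell\}$. The $P_k$ are mutually orthogonal and annihilate constants. The numerator of (A.14), averaged over $l$, is therefore at most $N\{A^2+o(1)\}$.

An antiderivative of $|\operatorname{Im}H|$ is $\rho^{-1}\log|e^{\mathrm i\omega}-\rho|$. Since $\kappa\le e^{-\ell}$ and $\omega_*=T^{-1+o(1)}$,
$$\int_{\omega_*}^{1/\ell}|\operatorname{Im}H|=\rho^{-1}\Big\{\log\frac1{\kappa+\omega_*}-\log\ell+O(1)\Big\}\sim\ell .$$
So the denominator is asymptotic to $(N\ell/\pi)^2$. Finally $\Gamma/L\le C\kappa/T=o(\tau^2)$. This proves (A.13).

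*Case (b).* By the Gauss–Markov theorem, $U$ is a minimum of linear functions of $(s_k^2)$, and hence concave in $(s_k^2)$. So $L^{-1}\sum_lU_l\le\bar U$, where $\bar U$ is computed from $\bar s_k^2=L^{-1}\sum_ls_{lk}^2$.

Let $f=\bar s_k^2-\sigma^2$ on $I_k$, and $f=0$ outside the arcs. Then $\pi^{-1}\int f\le A^2+o(1)$. The function $H$ is bounded and Lipschitz, and the minimizing $\vartheta$ in (A.11) is an average of values of $\operatorname{Re}H$. Hence
$$\frac1{N\sigma_v^2\bar U}=\frac1\pi\int_0^\pi\frac{|H-\vartheta|^2}{\sigma^2+f}+o(1)\ge I^*-o(1).$$
With $\Gamma\sim(1-\rho^2)/N$ this proves (A.13).

*Case (c).* Take $G(\omega)=\min(\omega/\omega_0,\omega_0/\omega)$. Substitute $\omega=\omega_0s$ and use dominated convergence. Over the retained arcs, this gives $\int G|\operatorname{Im}H|\to2$ and $\int G^2\sim4\omega_0/3$. Moreover, $G(\omega)\le\{1+o(1)\}\,2\sin(\omega/2)/\omega_0$ uniformly on $(0,\pi)$.

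In each block,
$$\sum_k4\sin^2(\lambda_k/2)\|P_k\alpha\|^2\le\sum_{t=2}^N(\alpha_t-\alpha_{t-1})^2 .$$
To see this, subtract the linear trend that makes $\alpha_1=\alpha_N$. This leaves the left side unchanged and does not increase the right side. Then apply Parseval's identity to the circular differences.

The averaged numerator of (A.14) is therefore at most
$$\{1+o(1)\}N\Big(\frac{4\sigma^2\omega_0}{3\pi}+\frac{q_T^2}{\omega_0^2}\Big)=\{1+o(1)\}\frac{2N\sigma^2\omega_0}\pi .$$
The denominator is asymptotic to $4N^2/\pi^2$, and $\Gamma/L=o(\tau^2)$. This proves (A.13).

*Power.* The remaining sums run over regular blocks. Put $b_l=b(l/L)$ and $\gamma_l=V_l/(L\tau^2)+1/L$. By (A.13), $L^{-1}\sum_l\gamma_l\le1+o(1)$.

The weight $g_b(l/L)$ has the sign of $b_l$, and truncation is monotone. Replacing the drift in (A.12) by $\{1-o(1)\}b_l(L\gamma_l)^{-1/2}$, which is smaller in absolute value, can thus only lower the test statistic. The new drift is bounded, so truncation is inactive with probability tending to one. The statistic is therefore at least
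$$L^{-1/2}\sum_lg_b(l/L)\zeta_l+\frac{1-o(1)}{\|b\|_1^{1/2}L}\sum_l\frac{|b_l|^{3/2}}{\gamma_l^{1/2}}-o_p(1).$$
The first term converges to $N(0,1)$. By Hölder's inequality,
$$\frac1L\sum_l|b_l|\le\Big(\frac1L\sum_l\frac{|b_l|^{3/2}}{\gamma_l^{1/2}}\Big)^{2/3}\Big(\frac1L\sum_l\gamma_l\Big)^{1/3}.$$
So the second term is at least $\|b\|_1-o(1)$. This holds along every sequence of paths in $\mathcal A_T$. ∎

### A.4 Power Envelopes

We need one more lemma. On a stretch of $T'$ consecutive dates put $\nu_j=\pi j/T'$ and $\tilde\nu_j=2\sin(\nu_j/2)$. Let $\mathbf c_0,\dots,\mathbf c_{T'-1}$ be the orthonormal vectors proportional to $\cos\{\nu_j(t-\tfrac12)\}$. They diagonalize the matrix $\mathcal L$ of the quadratic form $\sum_t(g_t-g_{t-1})^2$, with eigenvalues $\tilde\nu_j^2$.

**Lemma 5.** Let the innovations be Gaussian and let $f_j\ge0$. Put $\iota_j=\sigma_v^2|H(\nu_j)|^2/(\sigma^2+f_j)$ for $j\geq1$. On any stretch, $\sum_{j\ge1}(\mathbf c_j'\xi)^2/(\sigma^2+f_j)$ has mean at most $\sum_j\iota_j$ and variance at most $2\max_j\iota_j\sum_j\iota_j$.

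*Proof.* Let $\rho<1$. The covariance matrix of $\xi$ is at most the stationary one. The inverse of the latter is
$$\sigma_v^{-2}\{\kappa^2I+\rho\mathcal L+\rho\kappa\operatorname{diag}(1,0,\dots,0,1)\}.$$
Since $\kappa^2+\rho\tilde\nu_j^2=|H(\nu_j)|^{-2}$, the covariance matrix of $(\mathbf c_j'\xi)_{j\ge1}$ is at most $\sigma_v^2\operatorname{diag}|H(\nu_j)|^2$. By continuity this also holds at $\rho=1$. The moment formulas for Gaussian quadratic forms give the result. ∎

**Proof of Theorem 3(ii).** Fix $\epsilon\in(0,1)$. We draw $\alpha$ from a prior $N(0,\Omega-\sigma^2I)$, independently of the innovations, such that $\mathbb P(\alpha\in\mathcal A_T)\to1$. The prior average of the size of $\varphi_T$ is then at most $\eta+o(1)$. Its smallest power over $\mathcal A_T$ is at most its average power plus $o(1)$.

In cases (a) and (c) we keep $(\mu,\rho,\Sigma)$ the same under both hypotheses. Then $x$ has the same law under both. Given $x$, the vector $y-\phi v$ is $N(0,\Omega)$ under the null and $N(m,\Omega)$ under the alternative, where $m_t=\beta_tx_{t-1}$. Suppose that
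$$m'\Omega^{-1}m\le d^2+o_p(1). \tag{A.15}$$
Apply the Neyman–Pearson lemma given $x$, and then Jensen's inequality to the concave function $s\mapsto\Phi\{d+\Phi^{-1}(s)\}$. The average power is at most $\Phi(d-z_\eta)+o(1)$. It therefore suffices to prove (A.15) with $d^2=\|b\|_1^2/(1-\epsilon)$ and let $\epsilon\to0$.

*Case (a).* Use independent priors on the steps of $b$, with $\alpha=0$ where $b=0$. On a step of length $T'\sim rT$ and value $b_0\ne0$, put $A_0^2=(1-\epsilon)A^2|b_0|/\|b\|_1$. Let the coordinates $\mathbf c_j'\alpha$ be independent $N(0,f_j)$, where
$$f_0=T/\ell,\qquad f_j=\pi A_0^2|H(\nu_j)|/\ell\quad(j\ge1).$$
From $|H(\nu_j)|^{-2}=\kappa^2+\rho\tilde\nu_j^2$ we get $\sum_{j\ge1}|H(\nu_j)|\sim T'\ell/\pi$ and $\max_{j\ge1}|H(\nu_j)|\le CT$. Thus $\sum_jf_j\sim T'A_0^2$ and $\max_jf_j=o(T)$. Summing over steps, Chebyshev's inequality gives $T^{-1}\sum_t\alpha_t^2\to(1-\epsilon)A^2$ in probability. Hence $\mathbb P(\alpha\in\mathcal A_T)\to1$.

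In Lemma 5 we have $\iota_j\le\sigma_v^2\ell|H(\nu_j)|/(\pi A_0^2)$. Hence $\tau^2\max_j\iota_j=O(1/\ell)$ and
$$\tau^2b_0^2\sum_j\iota_j\le\frac{rb_0^2A^2}{A_0^2}+o(1)=\frac{r|b_0|\,\|b\|_1}{1-\epsilon}+o(1).$$
The coordinate $j=0$ contributes to $m'\Omega^{-1}m$ a term with mean at most $C\tau^2T^2/f_0=O(1/\ell)$. Summing over steps proves (A.15).

*Case (c).* Use a single stretch, so that $T'=T$. Put $\omega_1=(1-\epsilon)\omega_0$, $f_0=T^3$ and $f_j=\sigma^2(\omega_1^2/\tilde\nu_j^2-1)_+$ for $j\ge1$. The sum of squared increments of $\alpha$ has mean
$$\sigma^2\sum_{j\ge1}(\omega_1^2-\tilde\nu_j^2)_+\sim\frac{2\sigma^2T\omega_1^3}{3\pi}=(1-\epsilon)^3Tq_T^2 .$$
Each term is negligible relative to the total because $T\omega_0\to\infty$. Hence $\mathbb P(\alpha\in\mathcal A_T)\to1$.

Here $\iota_j\le\sigma_v^2/\{\rho\sigma^2\max(\tilde\nu_j^2,\omega_1^2)\}$. Thus $\tau^2\max_j\iota_j\to0$ and
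$$\tau^2\sum_j\iota_j\le\{1+o(1)\}\,\tau^2\frac{2\sigma_v^2T}{\pi\sigma^2\omega_1}\to\frac1{1-\epsilon}.$$
The coordinate $j=0$ is again negligible. This proves (A.15).

*Case (b).* For fixed $\vartheta$, pointwise minimization of the Lagrangian shows that the best $f$ is $(c|H-\vartheta|-\sigma^2)_+$, with $c$ chosen to exhaust the constraint. The resulting value is continuous in $\vartheta$ and diverges as $|\vartheta|\to\infty$. So $I^*$ is attained at some $(\vartheta^*,f^*)$ with $f^*$ continuous.

Take a circulant prior covariance with eigenvalue $(1-\epsilon)f^*(|\omega|)$ at each nonzero Fourier frequency $\omega\in(-\pi,\pi]$ of the full sample, and eigenvalue $T$ at zero. Then $\mathbb P(\alpha\in\mathcal A_T)\to1$. With $\beta=b\tau$, compare the alternative with the null model that has the same $(\mu,\sigma_v,\sigma)$ and
$$\rho_0=\rho-\frac{\beta\phi(1-\rho^2)}{T\tau^2},\qquad \phi_0=\phi+\beta_1\vartheta^*,\qquad\text{where }\ \beta_1=\beta+\phi(\rho_0-\rho)=\frac{\beta}{\sigma_v^2I^*T\tau^2}.$$
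These perturbations are $O(T^{-1/2})$. Given $x$, the means of $y$ under the two hypotheses differ by
$$m_t=\beta\mu+\beta_1(\xi_{t-1}-\vartheta^*v_t)+O(T^{-1})\,\xi_{t-1}.$$
Apply (A.4) to the full sample, where now $D=O_p(T^{-1/2})$. Under the alternative, Chebyshev's inequality gives
$$m'\Omega^{-1}m\ \overset{p}{\to}\ d_2^2=\frac{T\beta_1^2\sigma_v^2}{\pi}\int_0^\pi\frac{|H-\vartheta^*|^2}{\sigma^2+(1-\epsilon)f^*}\le\frac{T\beta_1^2\sigma_v^2I^*}{1-\epsilon}.$$
Note that $T\beta_1^2$ does not depend on $T$.

Under the alternative, the log likelihood ratio of the autoregression for $x$ converges to $N(d_1^2/2,d_1^2)$, where $d_1^2=T(\rho_0-\rho)^2/(1-\rho^2)$. Given $x$, the log likelihood ratio of $y$ is exactly normal, with variance $m'\Omega^{-1}m$ and mean equal to half of it. The total log likelihood ratio therefore converges to $N(d^2/2,d^2)$, where
$$d^2=d_1^2+d_2^2\le\frac{T\beta^2}{(1-\epsilon)(T\tau^2)^2}\Big\{\phi^2(1-\rho^2)+\frac1{\sigma_v^2I^*}\Big\}=\frac{b^2}{1-\epsilon}.$$
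The two mixtures are thus mutually contiguous, and the Neyman–Pearson lemma bounds the limiting average power by $\Phi(d-z_\eta)$. Letting $\epsilon\to0$ completes the proof. ∎
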